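# On the gain from sequential estimation in pseudo-marginal random walk Metropolis algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sherlock, Thiery, Roberts and Rosenthal optimised the pseudo-marginal random walk Metropolis algorithm in high dimension, assuming that an estimate of the log-target has Gaussian noise and a cost inversely proportional to its variance. At their optimum, the rescaled expected squared jump distance per unit cost is 1.509. We ask how much more the same proposals and the same independent estimates can give when the effort spent on a proposal is chosen sequentially. As in their optimisation, only the cost of estimation is counted.

We construct an unbiased estimator that is computed in batches and allows proposals to be rejected early without error. With sufficiently many batches, the limiting efficiency exceeds 11. The same holds as $n\to\infty$ for a product of $n$ averages of positive importance weights whose relative errors are i.i.d. with finite variance, and the algorithm is exact for every $n$.

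Conversely, under Gaussian noise, consider any stationary accept/reject rule that learns about the proposal only through such estimates, with mean cost per iteration bounded away from zero. Its limiting efficiency is below 23.08, even if it is non-reversible and has unlimited memory. In this class, the largest possible improvement is therefore a factor between 7.2 and 15.3.

## 1. Introduction

The pseudo-marginal method [1, 4] runs a Metropolis–Hastings algorithm with a non-negative unbiased estimate in place of the target density. It preserves the target however noisy the estimate is. Precise estimates are expensive and imprecise ones slow the chain, so the user must decide how much work each estimate deserves.

Sherlock, Thiery, Roberts and Rosenthal [21] answered this question for the pseudo-marginal random walk Metropolis (PsMRWM) in high dimension. Under Gaussian noise, the log-estimate should have variance 3.283, and 7.001% of proposals should be accepted. Their algorithm gives every proposal the same effort, so at the optimum 93% of the work goes to proposals that are rejected.

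One would like to abandon a poor proposal after a small part of that work. The difficulty is that the remaining samples might reverse the decision, and ignoring this possibility changes the invariant distribution. This article shows how to stop early and remain exact, and bounds what early stopping can achieve.

We first replace the usual estimator by a *screened* estimator, for which each batch of samples supplies a sure upper bound. A cycle lemma shows that it is unbiased whatever the distribution of the batches (Proposition 1). We compute its limiting jump distance and cost, both for Gaussian noise and for products of averages with i.i.d. finite-variance errors (Theorem 1). With enough batches it is more than seven times as efficient as the optimum of [21] (Corollary 1).

We then prove a lower bound on cost under Gaussian noise (Theorem 2). It holds for every stationary rule that sees the random walk proposal only through the estimates. If the mean cost per iteration does not vanish as the dimension grows, no such rule beats the screened algorithm by more than a factor of 2.1. The constant in the bound is below 23.08, and it cannot be reduced to 19 within the class of rules covered (Proposition 2). We do not determine the optimal constant.

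### 1.1. The benchmark

In the *standard asymptotic regime* of [21], a log-estimate with Gaussian noise of variance $\sigma^2$ costs $\sigma^{-2}$. For a proposal with scale parameter $\ell$, Theorem 1 and Corollary 1 of [21] give the limiting jump distance per unit cost as

$$
2\sigma^2\ell^2\,\Phi\Big(-\tfrac12\sqrt{2\sigma^2+\ell^2}\Big). \tag{1.1}
$$

This is largest at $\sigma^2\approx3.283$ and $\ell\approx2.562$, where it equals $1.509$ to three decimal places. All efficiencies below are in the same units.

### 1.2. Related literature

The scaling theory of [21] extends that of Roberts, Gelman and Gilks [14]. The noise level has also been optimised through autocorrelation times [9, 12, 15], and the robustness of the resulting advice is studied in [16, 17]. For a single average, there is little benefit in taking more than one sample [20]. In these works, the effort is fixed before an estimate is begun. The Frankenfilter [18] adapts its number of simulations, but to a count of successes rather than to the acceptance threshold.

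Large gains are known when more structure is available. Delayed acceptance [7, 19] uses a cheap deterministic approximation to the target. The correlated pseudo-marginal method [8] couples the estimates at different points. Our construction uses neither, and our lower bound does not apply to them.

Drawing the acceptance threshold first, and stopping when an upper bound falls below it, is the early rejection device of Solonen et al. [22]. It requires a suitable monotone bound, which averages of unbounded weights do not provide. Lazy ABC [13] abandons simulations at random and reweights the survivors. Sequential tests are used in [2, 11], at the price of perturbing the target. Bernoulli factories with an early exit [23] are exact, but require bounds on the density. To our knowledge, no exact algorithm using only independent estimates at random walk proposals has been shown to improve on (1.1), and no bound on such improvements has been given.

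We borrow two classical tools. The cycle identity in Lemma 1 goes back to Dwass [10]. Lemma 3 concerns Chernoff's problem of deciding the sign of a normal mean [6], and bounding that problem by explicit solutions of a parabolic equation is an idea of Bather [3].

### 1.3. Notation

We write $L=\log\pi$ and $y_+=\max(y,0)$. The standard Gaussian density and distribution function are $\varphi$ and $\Phi$. The letter $\xi$ denotes a standard Gaussian variable independent of everything else. The dimension $d$ is sometimes dropped from the notation.

## 2. Screening proposals in high dimensions

### 2.1. Proposal and target

Let $\pi^{(d)}$ be positive densities on $\mathbb R^d$, and let $s^{(d)}>0$. For a fixed $\ell>0$, the proposal from $X_0\sim\pi^{(d)}$ is

$$
X^*=X_0+\frac{\ell}{s^{(d)}}Z,\qquad Z\sim N(0,I_d).
$$

Put $\Delta^{(d)}=L(X^*)-L(X_0)$.

**Assumption 1.** There are measurable unit vectors $e^{(d)}(x)$ such that, for each $\ell>0$,

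$$
\Delta^{(d)}-\big\{\ell\langle e^{(d)}(X_0),Z\rangle-\ell^2/2\big\}\longrightarrow0\quad\text{in probability.}
$$

The proof of Theorem 1 in [21] derives this from Assumption 2 of that article, with $e^{(d)}$ the direction of $\nabla L$. Thus all of their targets are covered.

If $X_1$ is the next state, the rescaled expected squared jump distance is

$$
J^{(d)}=\frac{(s^{(d)})^2}{d}\,\mathbb E\|X_1-X_0\|^2 .
$$

Since $\|Z\|^2/d$ has mean one and variance $2/d$, every accept/reject rule satisfies

$$
J^{(d)}\le\ell^2,\qquad \big|J^{(d)}-\ell^2\,\mathbb P(\text{accept})\big|\le\ell^2\sqrt{2/d}. \tag{2.1}
$$

Let $C^{(d)}$ be the expected cost of estimation in one iteration. Following [21], the *efficiency* is $J^{(d)}/C^{(d)}$.

### 2.2. Estimates and their cost

We consider two sources of estimates. In each, the work at a point $x$ is divided into $M$ batches. Batch $j$ produces a real *score* $Y_j$, and all the batches together produce an unbiased estimate $\hat\pi(x)$. Write $S_j=Y_1+\dots+Y_j$ and $\bar Y=S_M/M$. The first source is the standard asymptotic regime.

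**Assumption 2.** For any $x$ and $t>0$, a call of cost $t$ returns a log-estimate with law $N(L(x)-1/(2t),\,1/t)$. Different calls have independent noise.

Fix $\sigma>0$. A batch is one call of cost $1/(M\sigma^2)$, and its score is the returned value plus $(M-1)\sigma^2/2$. Hence

$$
Y_j\sim N\big(L(x)-\sigma^2/2,\;M\sigma^2\big)\ \text{ independently},\qquad \hat\pi(x):=e^{\bar Y}. \tag{2.2}
$$

This $\hat\pi$ has the same law and cost as a single estimate with noise variance $\sigma^2$.

The second source is the product of averages that motivates the standard regime in [21].

**Assumption 3.** The target factorises as $\pi(x)=\prod_{i=1}^n\pi_i(x)$ with $\pi_i>0$. An importance weight for factor $i$ has the form $\pi_i(x)\eta$. The variables $\eta$ are i.i.d. and positive, with mean one and variance $v\in(0,\infty)$. Their law does not depend on $x$, $d$ or $n$. One unit of cost is $n^2v$ weights.

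With this unit, the usual estimator with $m\sim nv/\sigma^2$ weights per factor has limiting efficiency (1.1). For us, a batch consists of $b=\lceil nv/(M\sigma^2)\rceil$ weights for each factor. Its score is the logarithm of the product of its $n$ averages, plus $(M-1)\sigma^2/2$. The estimate $\hat\pi(x)$ is the usual product of averages, formed from all $Mb$ weights per factor.

### 2.3. The screened estimator

Choose $a>0$ and $\delta\in(0,1)$. Define

$$
H(u)=\min_{1\le j\le M}\frac{S_j-u}{j},\qquad \rho=\min\{1,\hat\pi e^{-\bar Y}\}.
$$

Independently of the batches, draw $A\sim\mathrm{Unif}(0,a)$ and choose one of two branches:

$$
\tilde\pi=
\begin{cases}
\dfrac{a}{1-\delta}\,\rho\,e^{H(A)} & \text{with probability }1-\delta\quad(\text{screening branch}),\\[3mm]
\dfrac1\delta\Big\{(\hat\pi-e^{\bar Y})_++\rho\displaystyle\int_a^\infty e^{H(u)}\,du\Big\} & \text{with probability }\delta\quad(\text{full branch}).
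\end{cases} \tag{2.3}
$$

The rarely used full branch restores the part of the expectation that the screening branch omits.

**Proposition 1.** *Suppose that $\hat\pi\ge0$ has mean $\pi(x)$, and that the joint law of $(\hat\pi,Y_1,\dots,Y_M)$ is unchanged by cyclic shifts of the real scores $Y_j$. Then $\mathbb E\tilde\pi=\pi(x)$. Moreover,*

$$
0\le\tilde\pi\le\max\{a/(1-\delta),\,(M+1)/\delta\}\,\hat\pi .
$$

The symmetry holds whenever the batches are i.i.d., each is scored in the same way, and $\hat\pi$ is a symmetric function of them. Unbiasedness therefore needs neither Gaussian noise nor noise whose law is independent of $x$.

The *screened PsMRWM* moves from a state $(x,\tilde\pi(x))$ as follows.

1. Draw the proposal $x^*$, the offset $A$, the branch, and $U\sim\mathrm{Unif}(0,1)$. Set $h=\log\{(1-\delta)U\tilde\pi(x)/a\}$.
2. Compute the batches at $x^*$ in turn. On the screening branch, stop and reject as soon as $S_j-jh\le A$.
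3. If step 2 did not reject, compute $\tilde\pi(x^*)$. Accept $(x^*,\tilde\pi(x^*))$ if $\tilde\pi(x^*)>U\tilde\pi(x)$.

A rejection in step 2 implies $H(A)\le h$, and so $\tilde\pi(x^*)\le U\tilde\pi(x)$ whatever the remaining batches would have been. The chain is therefore exactly the pseudo-marginal chain for $\tilde\pi$. By Proposition 1, its invariant distribution has $x$-marginal $\pi$.

### 2.4. Jump distance and cost

Let $\Gamma$ have density $ye^{-y}$ on $(0,\infty)$. Let $D$ be the sum of $\Gamma$ and an independent $N(-\sigma^2-\ell^2/2,\ \sigma^2+\ell^2)$ variable, and put

$$
g(t)=\mathbb E\big(D+\xi/\sqrt t\big)_+ .
$$

**Theorem 1.** *Let Assumption 1 hold, together with Assumption 2 or Assumption 3. Fix $\ell,\sigma>0$. For $M\ge2$, run the screened PsMRWM at stationarity with $a=M^{2/3}$ and $\delta=1/M$.*

1. *Let $d\to\infty$, and under Assumption 3 let $n\to\infty$ at any rate. Then $J^{(d)}\to\ell^2\alpha_M$ and $C^{(d)}\to c_M>0$, where $\alpha_M$ and $c_M$ are the same under both assumptions.*
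2. *As $M\to\infty$,*
$$
M^{2/3}\alpha_M\to g(\sigma^{-2}),\qquad M^{2/3}c_M\to\int_0^{\sigma^{-2}}g(t)\,dt .
$$

**Corollary 1.** *In the setting of Theorem 1, take $\ell^2=14$ and $\sigma^2=3$. For every sufficiently large $M$, the limiting efficiency $\ell^2\alpha_M/c_M$ exceeds 11. This is more than 7.2 times the maximum of (1.1).*

*Proof.* Put $\psi(w)=\mathbb E(wD+\sqrt3\,\xi)_+$. Substituting $t=w^2/3$ in Theorem 1 gives

$$
\lim_{M\to\infty}\frac{\ell^2\alpha_M}{c_M}=\frac{21\,\psi(1)}{\int_0^1\psi(w)\,dw}.
$$

The function $\psi$ is convex, so the trapezoidal rule bounds its integral from above. Appendix B gives $\psi$ in closed form and shows that $\psi(1)>0.090$ and $\int_0^1\psi<0.171$. The limit therefore exceeds $11.05$. ∎

The tuning differs markedly from that of [21]. The scale is $\ell\approx3.74$, and the acceptance rate tends to zero as $M$ grows. The cost per proposal tends to zero at the same rate.

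### 2.5. Diffusion limit

Suppose that $\pi^{(d)}(x)=\prod_i f(x_i)$, where $f$ has four finite moments and $\log f$ is smooth with bounded derivatives of orders two to four. Put $I=\int\{(\log f)'\}^2f$ and $s^{(d)}=\sqrt{Id}$. Theorem 2 of [21] applies to a stationary PsMRWM whose log-noise has a density that does not depend on position or dimension. It states that the first coordinate, accelerated by a factor $d$, converges to the Langevin diffusion for $f$ with speed $\lim J^{(d)}/I$.

Under Assumption 2 this covers the screened chain. Indeed, $\log\tilde\pi-L$ is the sum of the Gaussian variable $\bar Y-L$ and an independent term, which depends only on $A$, the branch and the residuals $Y_j-\bar Y$. For these targets, the algorithm of Corollary 1 thus follows the same diffusion as the optimally tuned PsMRWM, at less than one seventh of the cost per unit of diffusion time.

## 3. Bounding the gain

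### 3.1. Sequential rules

We now work under Assumption 2 and allow any method of deciding on the proposal. Let $G$ collect everything available before the proposal is drawn: the state $X_0$, any stored information and any auxiliary randomness. Let $B$ be a standard Brownian motion, with $G$, $Z$ and $B$ independent. Put

$$
\mathcal Y_t=tL(X^*)+B_t .
$$

After effort $s$ has been spent at $X^*$, a further call of cost $t$ can be represented as $(\mathcal Y_{s+t}-\mathcal Y_s)/t-1/(2t)$. Any adaptive sequence of calls of total cost $T$ can therefore be read from $\mathcal Y$ on $[0,T]$.

A *sequential rule* consists of a stopping time $T$ and an acceptance event $\mathcal A$, both given by measurable functionals of $(G,\mathcal Y)$. Whether $T\le t$, and if so whether $\mathcal A$ occurs, must be determined by $G$ and $(\mathcal Y_s)_{s\le t}$. The next state is $X^*$ on $\mathcal A$ and $X_0$ otherwise, and $C^{(d)}=\mathbb ET$. The rule is *stationary* if $X_0$ and $X_1$ both have law $\pi^{(d)}$.

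This class contains the PsMRWM, the screened PsMRWM and the penalty method [5] with independent estimates. We assume neither reversibility nor the Markov property. Calls at the current point and at earlier points are free, and the rule may even know $L(X_0)$ exactly. The restriction is that it learns about $Z$ only through estimates at $X^*$.

### 3.2. A lower bound on cost

Define

$$
\kappa=\min_{s>0}\frac1s\Big(1+\int_0^1e^{2sw^2}dw\Big),\qquad K=\frac{2048}{27\kappa},\qquad K_1=\frac{1024}{27}\max_{z>0}z^3\,\mathbb E(\xi-z)_+ .
$$

Appendix B shows that $K<23.08$. Numerically, $K_1\approx3.82$.

**Theorem 2.** *Let Assumption 1 hold and fix $\ell>0$. There is a sequence $\varepsilon_d\to0$, depending only on the targets and $\ell$, such that every stationary sequential rule satisfies*

$$
J^{(d)}\le K\,C^{(d)}+\varepsilon_d .
$$

*If $T$ is a function of $G$ alone, then $K$ may be replaced by $K_1$.*

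In particular, any sequence of stationary rules with $\liminf C^{(d)}>0$ has $\limsup J^{(d)}/C^{(d)}<23.08$. This is less than 15.3 times the maximum of (1.1).

The second assertion shows that deciding *during* the estimation is essential. A rule that commits to its effort in advance has limiting efficiency at most $K_1$, however it uses the past.

**Proposition 2.** *Under Assumption 1 with $\ell^2=12$, there is a reversible sequential rule, which uses the exact value of $L(X_0)$, whose cost has a positive limit and whose limiting efficiency exceeds 19.*

So $K$ is within 22% of the best constant for the class in Theorem 2. A bound below 19 for implementable algorithms would have to exploit their uncertainty about the current value of the target.

## 4. Proofs of results

### 4.1. Proof of Proposition 1

The following identity [10] is proved in Appendix A for completeness.

**Lemma 1.** *For real numbers $y_1,\dots,y_M$ with partial sums $s_j$, the average of $(\min_{1\le j\le M}s_j)_+$ over the $M$ cyclic shifts of the sequence equals $(s_M/M)_+$.*

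We have $H(u)>h$ exactly when $u<\min_j(S_j-jh)$. By Tonelli's theorem,

$$
\int_0^\infty e^{H(u)}du=\int_{\mathbb R}e^h\Big(\min_j(S_j-jh)\Big)_+dh .
$$

Apply Lemma 1 to the numbers $Y_j-h$. The average of the right-hand side over cyclic shifts is $\int e^h(\bar Y-h)_+dh=e^{\bar Y}$. The shifts do not change $\rho$, so

$$
\mathbb E\tilde\pi
=\mathbb E\Big[\rho\int_0^\infty e^{H(u)}du+(\hat\pi-e^{\bar Y})_+\Big]
=\mathbb E\big[\min(\hat\pi,e^{\bar Y})+(\hat\pi-e^{\bar Y})_+\big]=\mathbb E\hat\pi .
$$

The upper bound follows from $H(u)\le\bar Y-u/M$ and $\rho e^{\bar Y}\le\hat\pi$. ∎

### 4.2. Proof of Theorem 1

Call $(Y_1-L(x),\dots,Y_M-L(x),\log\hat\pi(x)-L(x))$ the *noise vector*. Under either assumption its law does not depend on $x$. The next lemma is proved in Appendix A.

**Lemma 2.** *For fixed $M$ and $n\to\infty$, the noise vector under Assumption 3 converges in law to the noise vector of (2.2).*

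*Proof of part 1.* Let $R=\tilde\pi/\pi$ for a fresh estimate, so that $\mathbb ER=1$. At stationarity, the stored ratio is independent of $X_0$ and has law $r\,\mathbb P(R\in dr)$. Its product with $U$ therefore has density $\mathbb P(R>y)$ at $y>0$. Let $\Theta$ be the threshold in step 1 minus $L(X_0)$. With $a'=a/(1-\delta)$, the density of $\Theta$ is

$$
f_M(h)=a'e^h\,\mathbb P(R>a'e^h). \tag{4.1}
$$

The acceptance indicator and the number of batches used are bounded functions of five independent objects: $\Theta$, $\Delta^{(d)}$, the noise vector at $X^*$, the offset and the branch. They are continuous except where $\Theta$ equals one of finitely many functions of the other four. This exceptional set is null, since $\Theta$ has a density.

By Assumption 1, $\Delta^{(d)}$ converges in law to $\Delta\sim N(-\ell^2/2,\ell^2)$. Together with (2.1), this proves part 1 under Assumption 2.

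Under Assumption 3, Lemma 2 and the continuity of (2.3) show that $R$ converges in law to its counterpart under (2.2). The densities (4.1) converge almost everywhere, so $\Theta$ converges in law by Scheffé's lemma. The cost of a batch tends to $1/(M\sigma^2)$. The limits are therefore the same.

*Proof of part 2.* By part 1 we may use (2.2), in which case $\rho=1$. Centre the scores, so that $Y_j\sim N(-\sigma^2/2,M\sigma^2)$. Put $t_j=j/(M\sigma^2)$ and $t_*=\sigma^{-2}$, and define

$$
p_j(h)=\mathbb P\Big(\min_{i\le j}(S_i-ih)>A\Big),\qquad k_t(h)=\mathbb E\big(\xi/\sqrt t-\sigma^2/2-h\big)_+ .
$$

Lemma 1, applied to the first $j$ scores, gives

$$
\mathbb E\Big(\min_{i\le j}(S_i-ih)\Big)_+=\mathbb E(S_j/j-h)_+=k_{t_j}(h).
$$

The quantity $ap_j(h)$ is the same expectation with the variable truncated at $a$. The minimum is at most $Y_1-h$, so

$$
k_{t_j}(h)-\mathbb E(Y_1-h-a)_+\le ap_j(h)\le k_{t_j}(h). \tag{4.2}
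$$

For each $h$, the error term tends to zero by the Gaussian tail bound, because $a/\sqrt M=M^{1/6}$.

The function $t\mapsto k_t(h)$ is decreasing, and $k_t(h)\le|h|+\sigma^2/2+t^{-1/2}$. Hence (4.2) implies

$$
ap_M(h)\to k_{t_*}(h),\qquad Q_M(h):=\frac1{M\sigma^2}\sum_{j=1}^{M-1}ap_j(h)\to\int_0^{t_*}k_t(h)\,dt , \tag{4.3}
$$

and each sequence is bounded above by its limit.

The screening branch contributes $e^hap_M(h)$ to the density (4.1). The full branch contributes a non-negative function of total mass

$$
r_M=\mathbb E\int_a^\infty e^{H(u)}du .
$$

For $\lambda\in(0,1]$ we have $H(u)\le\bar Y+\lambda(Y_1-\bar Y)-\lambda u$. The variable $Y_1-\bar Y\sim N(0,(M-1)\sigma^2)$ is independent of $\bar Y$, and $\mathbb Ee^{\bar Y}=1$. Taking $\lambda=M^{-1/2}$ gives

$$
r_M\le\sqrt M\exp\big(\sigma^2/2-M^{1/6}\big).
$$

Given $\Theta=h$ and $\Delta$, a proposal on the screening branch is accepted with probability $p_M(h-\Delta)$. The mean number of batches it uses is $1+\sum_{j=1}^{M-1}p_j(h-\Delta)$. No iteration costs more than $t_*$. Therefore

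$$
\begin{aligned}
a\alpha_M&=(1-\delta)\int e^hap_M(h)\,\mathbb E[ap_M(h-\Delta)]\,dh+O(a\delta+ar_M),\\
ac_M&=(1-\delta)\int e^hap_M(h)\,\mathbb E[Q_M(h-\Delta)]\,dh+O(a\delta+ar_M+a/M).
\end{aligned}
$$

All the error terms tend to zero. By (4.3) and dominated convergence, it remains to check that

$$
\int e^hk_{t_*}(h)\,\mathbb Ek_t(h-\Delta)\,dh=g(t).
$$

Now $e^hk_{t_*}(h)=\mathbb E\big[e^{\bar Y}(\bar Y-h)_+e^{-(\bar Y-h)}\big]$. This is the density of $W-\Gamma$, where $W\sim N(\sigma^2/2,\sigma^2)$ is independent of $\Gamma$. The variable $\Delta-\sigma^2/2-W+\Gamma$ has the law of $D$, which proves the identity. ∎

### 4.3. Proof of Theorem 2

At stationarity, accepted moves cannot lower $L$ on average, whereas a typical proposal lowers it by $\ell^2/2$. The rule must therefore pay to identify unusually good proposals. The next lemma bounds the price.

**Lemma 3.** *Let $q,\tau_0>0$. Let $\theta\sim N(-q/\tau_0,1/\tau_0)$, $B$ and $G$ be independent, and let $\mathcal F_t$ be generated by $G$ and $(\theta s+B_s)_{s\le t}$. For every bounded stopping time $T$ and every $\mathcal A\in\mathcal F_T$,*

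$$
\mathbb E[\theta;\mathcal A]\le\frac{\mathbb ET}{2\kappa q^3}.
$$

*If $T$ is a function of $G$, then also*

$$
\mathbb E[\theta;\mathcal A]\le\frac{\mathbb ET}{4q^3}\,\max_{z>0}z^3\,\mathbb E(\xi-z)_+ .
$$

*Proof.* Put $y_t=-q+\theta t+B_t$ and $\tau_t=\tau_0+t$. Given $\mathcal F_t$, the law of $\theta$ is $N(y_t/\tau_t,1/\tau_t)$. By optional sampling,

$$
\mathbb E[\theta;\mathcal A]\le\mathbb E\big[(y_T)_+/\tau_T\big]. \tag{4.4}
$$

By the innovations representation, $dy_t=(y_t/\tau_t)\,dt+d\beta_t$ for an $(\mathcal F_t)$-Brownian motion $\beta$.

For $y\le0$ and $\tau>0$, define

$$
F(y,\tau)=2\int_0^{(y+q)_+}(y+q-w)\,E(w)\,dw,\qquad E(w)=\exp\{2w(w-y)/\tau\}.
$$

This function is non-negative and vanishes for $y\le-q$. For $x=y+q>0$,

$$
\begin{aligned}
F_y&=2\int_0^x\{1-2w(x-w)/\tau\}E(w)\,dw,\\
F_{yy}&=2E(x)+2\int_0^x\{-4w/\tau+4w^2(x-w)/\tau^2\}E(w)\,dw,\\
F_\tau&=-4\int_0^x\{w(w-y)(x-w)/\tau^2\}E(w)\,dw .
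\end{aligned}
$$

The terms in $\tau^{-2}$ cancel in the following combination, leaving

$$
F_\tau+\frac y\tau F_y+\frac12F_{yy}=E(x)-\int_0^xE'(w)\,dw=1. \tag{4.5}
$$

At $y=0$ we have $E'(w)=4wE(w)/\tau$. An integration by parts then gives

$$
F_y(0,\tau)=q+\int_0^qe^{2w^2/\tau}dw\ \ge\ \frac{\kappa q^3}{\tau}, \tag{4.6}
$$

where the inequality is the definition of $\kappa$ with $s=q^2/\tau$.

The function $F$ is continuously differentiable, and $F_{yy}$ is locally bounded and continuous except at $y=-q$. The process $y$ spends zero time at $\pm q$, so Itô's formula applies to $F(-|y_t|,\tau_t)$ by mollification. Let $\Lambda$ be the local time of $y$ at zero. Tanaka's formula and (4.5) give, up to local martingale terms,

$$
dF(-|y_t|,\tau_t)=\mathbf 1\{|y_t|<q\}\,dt-F_y(0,\tau_t)\,d\Lambda_t,\qquad
d\,\frac{(y_t)_+}{\tau_t}=\frac{d\Lambda_t}{2\tau_t}.
$$

Consider the process

$$
N_t=F(-|y_t|,\tau_t)+2\kappa q^3\,(y_t)_+/\tau_t .
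$$

It is non-negative and $N_0=0$. By (4.6), $N_t-t$ is a local supermartingale. Localisation and Fatou's lemma give $\mathbb EN_T\le\mathbb ET$. With (4.4), this proves the first assertion.

For the second, condition on $G$, so that $T=t$ is fixed. If $t=0$, the right-hand side of (4.4) is zero. Otherwise put $\nu=1/\tau_0+1/t$. Then $y_t/\tau_t$ has the law of $(\xi/\sqrt\nu-q)/\tau_0$. Since $1/(\tau_0t)\le\nu^2/4$,

$$
\mathbb E\frac{(y_t)_+}{\tau_t}=\frac{\mathbb E(\xi-q\sqrt\nu)_+}{\tau_0\sqrt\nu}\le\frac t4\,\nu^{3/2}\,\mathbb E(\xi-q\sqrt\nu)_+ .
$$

Setting $z=q\sqrt\nu$ completes the proof. ∎

We now prove the theorem. Write $\Delta=\Delta^{(d)}$, and let $\chi_r$ denote truncation to $[-r,r]$. By (2.1) we may assume that $\mathbb ET\le\ell^2/K$.

*Step 1: stationarity.* Let $p(x,x')$ be the symmetric proposal density. For $u\ge0$,

$$
\mathbb P(\Delta>u)\le e^{-u}\iint\pi(x')\,p(x,x')\,dx\,dx'=e^{-u}.
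$$

Hence $\mathbb E(\Delta-r)_+\le e^{-r}$ for $r\ge0$.

The variable $\chi_m(L(X_1))-\chi_m(L(X_0))$ has mean zero. As $m\to\infty$, its positive and negative parts increase to those of $\Delta\mathbf 1_{\mathcal A}$. Thus $\Delta\mathbf 1_{\mathcal A}$ is integrable with mean zero. Since $\chi_r(\Delta)\ge\Delta-(\Delta-r)_+$,

$$
\ell^2\,\mathbb P(\mathcal A)\le\mathbb E[\ell^2+8\chi_r(\Delta);\mathcal A]+8e^{-r}. \tag{4.7}
$$

*Step 2: the Gaussian problem.* Put $\Delta'=\ell\langle e^{(d)}(X_0),Z\rangle-\ell^2/2$. This variable has law $N(-\ell^2/2,\ell^2)$ and is independent of $G$. Apply the given rule to the path

$$
\mathcal Y'_t=t\{L(X_0)+\Delta'\}+B_t ,
$$

stopping and rejecting at a fixed time $t_0$ if no decision has been made by then. Call the resulting stopping time and acceptance event $T'$ and $\mathcal A'$.

The variable $\theta=\Delta'+\ell^2/8$ satisfies the hypothesis of Lemma 3 with $\tau_0=\ell^{-2}$ and $q=3/8$, whatever the value of $\ell$. Since $8/(2\kappa q^3)=K$,

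$$
\mathbb E[\ell^2+8\Delta';\mathcal A']\le K\,\mathbb ET'. \tag{4.8}
$$

*Step 3: comparison.* Given $(G,Z)$, the laws of $\mathcal Y$ and $\mathcal Y'$ on $[0,t_0]$ have Kullback–Leibler divergence $t_0(\Delta-\Delta')^2/2$. By Pinsker's inequality, their mean total variation distance is at most

$$
\zeta_d=\mathbb E\min\{1,\sqrt{t_0}\,|\Delta-\Delta'|\}.
$$

This does not depend on the rule, and it tends to zero by Assumption 1. It follows that $\mathbb ET'\le\mathbb ET+t_0\zeta_d$, and that

$$
\mathbb E[\ell^2+8\chi_r(\Delta');\mathcal A]\le\mathbb E[\ell^2+8\chi_r(\Delta');\mathcal A']+(\ell^2+8r)\{\zeta_d+\mathbb P(T>t_0)\}.
$$

Markov's inequality gives $\mathbb P(T>t_0)\le\ell^2/(Kt_0)$. Combining these bounds with (4.7) and (4.8),

$$
\begin{aligned}
\ell^2\,\mathbb P(\mathcal A)-K\,\mathbb ET\le{}&8\,\mathbb E|\chi_r(\Delta)-\chi_r(\Delta')|+(Kt_0+\ell^2+8r)\zeta_d\\
&+\frac{(\ell^2+8r)\ell^2}{Kt_0}+8e^{-r}+8\,\mathbb E|\Delta'-\chi_r(\Delta')| .
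\end{aligned}
$$

The right-hand side is the same for all rules. It vanishes on letting $d\to\infty$, then $t_0\to\infty$, and then $r\to\infty$. With (2.1), this proves the first assertion.

If $T$ is a function of $G$, so is $T'=\min(T,t_0)$. The second part of Lemma 3 then gives (4.8) with $K_1$ in place of $K$, and the same argument applies with $K_1$ throughout. ∎

### 4.4. Proof of Proposition 2

Knowing $L(X_0)$, the rule can observe $t\Delta^{(d)}+B_t$. Fix $\epsilon\in(0,1)$. Accept if this process reaches $1/2$ before $-\epsilon$, and reject otherwise. This is a sequential probability ratio test [24]. When the drift is $u$, its acceptance probability and mean duration are

$$
p_\epsilon(u)=e^{u/2}\frac{\sinh(\epsilon u)}{\sinh\{(1/2+\epsilon)u\}},\qquad
m_\epsilon(u)=\frac{(1/2+\epsilon)p_\epsilon(u)-\epsilon}{u},
$$

extended continuously to $u=0$. Since $p_\epsilon(u)=e^up_\epsilon(-u)$, the chain is reversible with respect to $\pi$.

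Both functions are positive, bounded and continuous. The limiting efficiency is therefore $\ell^2\,\mathbb Ep_\epsilon(\Delta)/\mathbb Em_\epsilon(\Delta)$, where $\Delta\sim N(-\ell^2/2,\ell^2)$.

The function $(1/2+\epsilon)p_\epsilon(u)/\epsilon$ extends smoothly to $\epsilon=0$. It equals one at $u=0$ and lies between $0$ and $1+3|u|$. Hence $m_\epsilon/\epsilon$ is uniformly bounded. By dominated convergence, as $\epsilon\to0$ the efficiency tends to

$$
\ell^2\,\mathbb E\Big[\frac{2\Delta}{1-e^{-\Delta}}\Big]\Big/\,\mathbb E\Big[\frac1{1-e^{-\Delta}}-\frac1\Delta\Big].
$$

At $\ell^2=12$, numerical evaluation of these two Gaussian integrals gives $0.3251$ and $0.2048$ to four decimal places. The expression therefore exceeds 19, and any sufficiently small $\epsilon$ suffices. ∎

## 5. Discussion

The variance 3.283 and the acceptance rate 7.001% are optimal for the usual estimator with a fixed effort per proposal. With the same proposals and Gaussian estimates, sequential use of effort gains a factor of more than 7.2. For stationary sequential rules with non-vanishing cost per iteration, it cannot gain a factor of 15.3. The gain is therefore large, but it is a constant and does not grow with the dimension.

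Corollary 1 is asymptotic in the number of batches, and we have not assessed how many are needed in practice. The screened algorithm makes many cheap proposals, so any overhead per proposal will reduce its advantage.

Theorem 1 does not cover particle filters. Proposition 1 applies to independent small filters if $\hat\pi$ is their average, but that average does not have the accuracy of one large filter, which Lemma 2 would require. Theorem 2 is proved for Gaussian estimates only.

For algorithms that must also estimate the target at the current point, the best efficiency lies between 11 and 23.08, and its value remains open. The cycle lemma ties the screened estimator to a straight rejection boundary. Curved boundaries, or early acceptance, may raise the lower figure.

## Appendix A: Proofs of technical lemmas

### A.1. Proof of Lemma 1

If $s_M\le0$, both sides vanish. Suppose that $s_M>0$, and extend the sequence periodically, so that $s_{j+M}=s_j+s_M$. Put

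$$
m_i=\inf_{j>i}s_j=\min_{i<j\le i+M}s_j .
$$

The shift beginning with $y_{i+1}$ has smallest partial sum $m_i-s_i$. Since $m_{i-1}=\min(s_i,m_i)$, we have $(m_i-s_i)_+=m_i-m_{i-1}$. Summing over $i=1,\dots,M$ gives $m_M-m_0=s_M$. ∎

### A.2. Proof of Lemma 2

Let $1+e_{ij}$ be the average of the $b$ variables $\eta$ for factor $i$ in batch $j$, and let $\bar e_i=M^{-1}\sum_je_{ij}$. By the central limit theorem, $ne_{ij}^2$ converges in law to $M\sigma^2\xi^2$. Its mean converges to $M\sigma^2$, so these variables are uniformly integrable. The same holds for $n\bar e_i^2$, with limiting mean $\sigma^2$.

Uniform integrability gives Lindeberg's condition and the weak law for the squares. Hence the sums $\sum_ie_{ij}$, for $j=1,\dots,M$, converge jointly to independent $N(0,M\sigma^2)$ variables. Moreover, in probability,

$$
\max_{i,j}|e_{ij}|\to0,\qquad\sum_ie_{ij}^2\to M\sigma^2,\qquad\sum_i\bar e_i^2\to\sigma^2 .
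$$

Expanding each logarithm to second order gives

$$
Y_j-L(x)=\sum_ie_{ij}-\frac{\sigma^2}2+o_{\mathbb P}(1),\qquad
\log\hat\pi(x)-L(x)=\sum_i\bar e_i-\frac{\sigma^2}2+o_{\mathbb P}(1).
$$

Thus the centred scores have the limit given by (2.2), and $\log\hat\pi-\bar Y\to0$ in probability. ∎

## Appendix B: Details of the constants

*The constant 11.* We have $\mathbb E(\Gamma-y)_+=2-y$ for $y\le0$, and $\mathbb E(\Gamma-y)_+=(2+y)e^{-y}$ for $y>0$. For $\ell^2=14$, $\sigma^2=3$ and $w>0$, integrate this against $y\sim N(10,\omega^2)$, where $\omega^2=17+3/w^2$. The result is

$$
\psi(w)=w\Big\{2\omega\,\varphi(10/\omega)-8\,\Phi(-10/\omega)-(\omega^2-12)\,e^{\omega^2/2-10}\,\Phi(10/\omega-\omega)\Big\}.
$$

Also $\psi(0)=\sqrt{3/(2\pi)}$. The following values are rounded upwards.

| $w$ | 0 | 0.1 | 0.2 | 0.3 | 0.4 | 0.5 | 0.6 | 0.8 | 1 |
|---|---|---|---|---|---|---|---|---|---|
| $\psi(w)\le$ | 0.691 | 0.383 | 0.224 | 0.149 | 0.114 | 0.097 | 0.089 | 0.086 | 0.091 |

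Their trapezoidal sum is $0.1709$. Finally,

$$
\psi(1)=4\sqrt5\,\varphi(\sqrt5)-16\,\Phi(-\sqrt5)=0.0901\ldots
$$

*The constant $K$.* Expanding the exponential shows that the function minimised in the definition of $\kappa$ is at least

$$
P(s)=\frac2s+\frac23+\frac{2s}5+\frac{4s^2}{21}+\frac{2s^3}{27}+\frac{4s^4}{165}+\frac{4s^5}{585}+\frac{8s^6}{4725}.
$$

This function is convex, with $P(1.2)>3.2879$ and $0<P'(1.2)<0.06$. On $(0,1.2]$ we have $P''>2$. Hence $\kappa>3.2879-0.06^2/4=3.287$, and $K<23.08$.

*The constant $K_1$.* The function $z^3\{\varphi(z)-z\Phi(-z)\}$ is log-concave on $(0,\infty)$. Numerically, its maximum is $0.1007$, attained near $z=1.37$. This gives $K_1\approx3.82$.
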